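# Recursive Equilibrium in Stochastic Fisher Markets Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Fisher markets with savings extend Fisher's model to buyers who face random shocks and carry money through time. Their solution concept, recursive competitive equilibrium (recCE), requires prices and savings to be functions of the current shock and budgets. We ask which markets have one, and show that the question has no effective answer, even with one good, strictly positive linear utilities, and a finite Markov chain of shocks. For every rational discount factor, there is a single such market in which the set of rational initial states that admit a recCE is $\Sigma^1_1$-complete. This set is therefore undecidable even with an oracle for the halting problem. Moreover, even when a recCE is promised to exist, no algorithm can approximate an equilibrium opening price, and every equilibrium price process may be uncomputable. These results follow from a simulation theorem: equilibrium savings can reproduce, with no error, any finite network of affine threshold tests that look one step backward or forward in time.

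---

The Fisher market is among the most tractable models of price formation. When utilities are linear, its equilibrium prices are unique and computable in polynomial time [1]. Goktas, Zhao, and Greenwald [2] introduced a dynamic version, the **stochastic Fisher market with savings**, in which tastes and incomes follow a Markov process and unspent money carries over. They study its **recursive competitive equilibria (recCE)** [3], in which behavior depends only on the current state, and propose to compute them by value iteration in a zero-sum stochastic Stackelberg game.

Dynamic programming seems well suited to this model. At fixed prices, each buyer solves a discounted problem whose Bellman operator is a contraction. Nothing, however, makes the *equilibrium* conditions a contraction. A saved dollar appears in every successor state, while the decision to save it may be driven by just one of them. A buyer can thus read information from one price and write it to another. This raises two questions. Can one tell from the description of a market whether it has a recCE? If it has one, can one estimate today's price?

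In this paper, we answer both questions negatively for markets with one good, finitely many shocks, rational data, and no interest. Existence of a recCE is $\Sigma^1_1$-complete, even when the market is fixed and only the initial state is given as input (Theorem 2). Opening prices cannot be approximated to within a fixed constant (Theorem 3). Finally, a market can have a recCE but no computable equilibrium prices (Theorem 4).

The main obstacle is that every price a buyer pays feeds back into her incentives. Making this feedback small is not enough, because we store unbounded memory in the digits of finitely many budgets. We cancel it exactly, using auxiliary buyers whose indifference conditions equalize prices across states (Theorem 1).

**Related Work.** Recursive equilibria are known to fail to exist in several other dynamic economies [4, 5, 6, 7]. They do exist on enlarged state spaces [8], or under suitable assumptions on atomless shocks [9]. We borrow an obstruction familiar from [4, 6]: two histories reach the same state but require different continuations. To our knowledge, the decidability of existence has not been studied. Algorithms for the games of [2] under convexity assumptions appear in [10].

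For static markets, the known barriers are complexity-theoretic. Equilibrium computation is PPAD-complete for separable piecewise-linear concave utilities [11, 12], even at constant accuracy [13]. Existence is $\exists\mathbb R$-complete, and hence decidable, in Leontief exchange markets [14].

The closest uncomputability result is that of Richter and Wong [15], who construct a computable exchange economy with no computable equilibrium. Its primitives are general computable functions, which can themselves encode computations. Likewise, the undecidable price events in [16] concern prices generated by an arbitrary program. Our markets are finite tables of rational numbers, and all the computation is done by the equilibrium. In stochastic games, Ummels and Wojtczak [17] prove undecidability for Nash equilibria subject to payoff constraints.

Our threshold networks are a dynamic variant of the threshold games of Papadimitriou and Peng [18]. The encoding of machines by clipped affine maps is due to Siegelmann and Sontag [19].

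## 1 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$. We use $\operatorname{avg}$ for a uniform average and $\|\cdot\|$ for the sup norm. For $y\in[0,1]$ and $\ell\in\mathbb R$, we write $y\lhd\ell$ if $\ell>0$ implies $y=1$ and $\ell<0$ implies $y=0$. Thus
$$y\lhd a-y\iff y=\operatorname{clip}(a).\tag{1}$$
For a finite sequence $h$, we obtain $h^-$ by deleting its last entry.

A **market** has finitely many buyers, a finite set $Z$ of **shocks** with transition matrix $P$, and a discount factor $\gamma\in(0,1)$. One unit of a single good is sold in each period. At shock $z$, buyer $i$ receives income $e_i(z)\ge0$ and has utility $\theta_i(z)x$ for $x$ units, where her **type** $\theta_i(z)$ is positive. All these data are rational. A **state** is a pair $(z,\boldsymbol b)$ consisting of a shock and a budget vector.

Fix an initial state. A **history** $h$ is a finite sequence of shocks that starts at the initial shock and has probability $\Pr(h)>0$. It has last shock $z_h$ and $|h|$ transitions. Given prices $p(h)>0$, buyer $i$ chooses consumption $x_i(h)\ge0$ and savings $\beta_i(h)\ge0$ to maximize
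$$\sum_h\Pr(h)\gamma^{|h|}\theta_i(z_h)x_i(h)\qquad\text{subject to}\qquad p(h)x_i(h)+\beta_i(h)\le b_i(h),$$
where $b_i(h)=e_i(z_h)+\beta_i(h^-)$ after the initial period.

**Definition 1.** A **competitive equilibrium (CE)** from a state consists of prices and optimal plans with $\sum_ix_i(h)=1$ for all $h$. It is a **recCE** if prices, consumption, and savings at $h$ depend only on $(z_h,\boldsymbol b(h))$.

Budget constraints bind at an optimum. A CE is therefore determined by its **savings profile** $0\le\boldsymbol\beta\le\boldsymbol b$, through $p(h)=\sum_i(b_i(h)-\beta_i(h))$. We use this formula to associate prices with any savings profile. The **opening price** is the price in the initial period.

Two comments relate Definition 1 to [2]. First, the buyer's Bellman equation there does not distinguish her own budget from the budgets that index prices. We adopt the price-taking reading, as in [3], under which deviations do not move prices. Second, [2] requires policies on a whole prescribed state space, while we require them only on the states reached in equilibrium. Policies of the former kind induce a recCE in our sense from each state.

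**Mathematical Preliminaries.** A set $S\subseteq\mathbb N$ is $\Sigma^1_1$ if $S=\{m:\exists f\in\mathbb N^{\mathbb N}\ \varphi(m,f)\}$ for some arithmetical formula $\varphi$. It is **$\Sigma^1_1$-complete** if, in addition, every $\Sigma^1_1$ set many-one reduces to it. Such a set is undecidable relative to every finite iterate of the halting problem. We use two classical facts [20].

- **(F1)** There are trees $\mathcal T_m\subseteq\mathbb N^{<\mathbb N}$, with membership decidable uniformly in $m$, such that $\{m:\mathcal T_m\text{ has an infinite path}\}$ is $\Sigma^1_1$-complete.
- **(F2)** Let $S_c$ be the set of programs that halt with output $c$. No decidable set contains $S_1$ and is disjoint from $S_0$.

## 2 Properties of Competitive Equilibrium

In this section, we show how to prescribe when a buyer spends, using only positive types. All omitted proofs are in the appendix.

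If prices are bounded away from zero, the **value of money** $\lambda_i$ is the unique bounded solution of
$$\lambda_i(h)=\max\Big\{\frac{\theta_i(z_h)}{p(h)},\ \gamma\,\mathbb E[\lambda_i(h')\mid h]\Big\},\tag{2}$$
where $h'$ is the next history.

**Lemma 1.** *Suppose $\inf p>0$. A plan is optimal iff its budget constraints bind, it spends only where the first term attains the maximum in (2), and it saves only where the second does.*

A **schedule** assigns to each buyer $i$ and shock $z$ a number $\Lambda_i(z)>0$ and one of three labels. The label constrains $\Lambda_i$ and determines the type at $z$:

- **spend:** $\theta_i=\Lambda_i>\gamma P\Lambda_i$;
- **hold:** $2\theta_i=\Lambda_i=\gamma P\Lambda_i$;
- **free:** $\theta_i=\Lambda_i=\gamma P\Lambda_i$.

A savings profile **obeys** the schedule if each buyer saves nothing at her spend shocks and everything at her hold shocks. Buyer $0$, the **anchor**, has types in $(\gamma,1]$ and is labeled spend everywhere.

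**Lemma 2.** *Fix a schedule and $W>0$, and let $A$ be sufficiently large. Suppose that:*

1. *the anchor's incomes lie in $[A-W,A+W]$, and his initial budget equals his income;*
2. *the other budgets total at most $W$ at every history before which all spend labels were obeyed.*

*Then every CE obeys the schedule. For every profile that obeys it, prices are at least $A-W$, and the maximum in (2) is attained by the first term at spend shocks and by the second at hold shocks. Such a profile is thus a CE iff the conditions of Lemma 1 hold at the free shocks.*

## 3 Threshold Networks and Their Exact Simulation

In this section, we embed a model of computation in the buyers' savings decisions.

A **threshold network** consists of a finite rooted directed graph and $N$ variables, each either **ordinary** or **anticipating**. Every vertex has a successor, and the vertices are two-colored so that each edge joins different colors. Each vertex $v$ carries:

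- a set of **frozen** variables, which includes all anticipating variables if $v$ has several successors;
- for each $k\in[N]$, a rational affine **test** $L_{v,k}(\boldsymbol y^-,\boldsymbol y)$ on $[0,1]^{N}\times[0,1]^N$.

Suppose that a vector $\boldsymbol y(g)\in[0,1]^N$ is assigned to each finite walk $g$ from the root. For the one-vertex walk $g_0$, let $\boldsymbol y(g_0^-)$ be a given **input** $\boldsymbol y^0\in[0,1]^N$. Write $v_g$ for the last vertex of $g$, and put $\ell_k(g)=L_{v_g,k}(\boldsymbol y(g^-),\boldsymbol y(g))$.

The assignment is a **solution** if $y_k(g)=1/2$ whenever $k$ is frozen at $v_g$, and otherwise
$$y_k(g)\lhd\ell_k(g)\quad(k\text{ ordinary}),\qquad y_k(g)\lhd\ell_k(gv')\quad(k\text{ anticipating}),$$
where $v'$ is the unique successor of $v_g$. A solution is **Markov** if $\boldsymbol y(g)$ is a function of $(v_g,\boldsymbol y(g^-))$.

**Theorem 1 (Exact Simulation).** *For every threshold network and rational $\gamma\in(0,1)$, there are a market and a rational affine map from inputs to initial budgets, at a fixed initial shock, with the following properties.*

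1. *In every CE, the savings of designated buyers at designated histories form a solution. Every solution arises in this way.*
2. *Every Markov solution arises from a recCE.*
3. *Suppose that a solution arises from a recCE, and that the multiset $\{|\ell_k(g)|\}_{k\in[N]}$ depends only on the length of $g$. If $g$ and $\tilde g$ have the same length and last vertex, and $\boldsymbol y(g^-)=\boldsymbol y(\tilde g^-)$, then $\boldsymbol y(g)=\boldsymbol y(\tilde g)$.*

We first describe the market.

**Constants.** Multiply all tests by a common positive integer so that their coefficients are integers. Choose an integer $K$ that exceeds, for each test, the sum of the absolute values of its coefficients, including the constant term.

Let $T$ range over the $J=\binom{2K}{K}$ subsets of $[2K]$ of size $K$. The map $\boldsymbol\nu\mapsto(\sum_{T\ni r}\nu_T)_{r\in[2K]}$ is onto $\mathbb R^{2K}$, since its image contains every difference of two unit vectors and a vector with nonzero sum. Fix a rational linear right inverse $Q$, and put
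$$B=6N\|Q\|,\qquad W=10N+2JB,\qquad\kappa=\frac{4-\gamma^3}{2\gamma+\gamma^3}.$$
Then $\gamma\kappa\ge1$ and
$$\frac{\gamma\kappa}2+\frac{\gamma^3\kappa}4+\frac{\gamma^3}4=1.\tag{3}$$
The integer $A\ge20N$ is chosen last, and sufficiently large.

**Shocks.** Each vertex $v$ has shocks $\mathsf{pay}(v)$ and $\mathsf{clear}(v)$. From $\mathsf{pay}(v)$, the chain moves with probability $1/2$ to $\mathsf{clear}(v)$, and from there to $\mathsf{pay}(v')$ for a uniformly random successor $v'$.

Otherwise it enters the **meter** $(v,k)$, for a uniformly random $k\in[N]$:
$$\mathsf{in}(v,k)\to\mathsf{early}(v,k,r)\to\mathsf{late}(v,k,r)\to\mathsf{end}.$$
Here $r\in[2K]$ is uniformly random, and $\mathsf{end}$ is absorbing. The chain starts at the root's $\mathsf{pay}$ shock. Walks $g$ thus correspond to the histories $h(g)$ that end in a $\mathsf{pay}$ shock.

**Buyers.** Besides the anchor, there is one **broker** for each $K$-subset $T$, and one **cohort** for each color. A cohort consists of a **pivot** and $N$ **gates**, one per variable. At the shocks of $v$, the cohort with $v$'s color is **young** and the other is **old**. The anchor's types are pairwise distinct, so the type vector identifies the shock, as the state space of [2] requires.

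The table gives labels, values of $\Lambda$, and incomes. Unlisted incomes are zero.

| Shock | Young cohort | Old cohort | Brokers | Anchor's income |
|---|---|---|---|---|
| $\mathsf{pay}$ | $\Lambda=1$. Pivot: free, income $4N$. Unfrozen gate: free, income $1$. Frozen gate: hold, income $\frac12$. | hold, $\Lambda=\frac{\gamma(\kappa+1)}2$ | spend, $\Lambda=1$ | $A+2N$ minus the young cohort's income |
| $\mathsf{clear}$ | hold, $\Lambda=\frac{\gamma^2(\kappa+1)}2$ | spend, $\Lambda=1$ | spend, $\Lambda=1$ | $A-2N$ |
| $\mathsf{in}$ | $\Lambda=\kappa$. Pivot: spend. Gates: hold. | as for the young | free, $\Lambda=1$, income $2B$ | $A-4N-JB$ |

Within meter $(v,k)$, let $w_0$ be the constant term of $L_{v,k}$. The anchor's income is $A-JB/2+w_0/(2K)$ at early shocks and $A-JB/2-w_0/(2K)$ at late shocks. Pivots are labeled spend at both, with $\Lambda=\kappa$.

Each broker and gate has a **pattern** $T\subset[2K]$ and a **share** $\rho$ in this meter. A broker's pattern is her own subset. A gate's pattern is $[K+w]$, where $w$ is the coefficient of her variable in $L_{v,k}$, taken from $\boldsymbol y$ if she is young and from $\boldsymbol y^-$ if she is old.

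All shares are $1/2$, except that the meter's **reader** has share $1/4$. The reader is the young gate $k$ if $k$ is ordinary, and the old gate $k$ if $k$ is anticipating. Writing $\Lambda^{\rm in}$ for a buyer's value at $\mathsf{in}$, we set her labels as follows.

- For $r\in T$, she is labeled spend at both the early and the late shock, with $\Lambda=\dfrac{2K\rho\,\Lambda^{\rm in}}{\gamma|T|}$.
- For $r\notin T$, she is labeled hold at the early shock, with $\Lambda=\dfrac{2K(1-\rho)\Lambda^{\rm in}}{\gamma(2K-|T|)}$. She is labeled spend at the late shock, with $1/\gamma$ times this value.

At $\mathsf{end}$, the anchor's income is $A$. Every other buyer is labeled spend there, with $\Lambda$ equal to the least of her values at late shocks.

The initial budgets are the incomes, except that old gate $k$ has $y^0_k$ and the old pivot has $2N-\sum_ky_k^0$.

Substitution, together with (3), shows that this is a schedule. A cohort receives at most $5N$ between consecutive $\mathsf{clear}$ shocks at which it is old, and the brokers are paid at most once. Hence Lemma 2 applies.

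**Prices.** Consider a profile that obeys the schedule. Let $\boldsymbol y(g)$ be the young gates' savings at $h(g)$, and let $2N+\xi(g)$ be the young cohort's total savings there. Then $\xi(g)\in[-2N,3N]$, and we put $\xi(g_0^-)=0$. The price at $h(g)$ is $A-\xi(g)$. The price at the $\mathsf{clear}$ shock where these savings are spent is $A+\xi(g)$.

Put $d_k(g)=\ell_k(g)/(2K)$, so that $|d_k(g)|<1/2$. For $|\sigma|\le6N$ and $|d|\le1/2$, let $\mu$ be the positive root of $3\mu-d^2/\mu=3A+\sigma$. It satisfies $\mu\ge A+\sigma/3\ge1$. Define
$$\Phi(\sigma,d)=\mu-\frac{d^2}\mu=A+\frac\sigma3-\frac{2d^2}{3\mu}.\tag{4}$$
This is the harmonic mean of $\mu+d$ and $\mu-d$, and it is even in $d$.

The next lemma is the exact cancellation. Every gate can influence a meter, but only the reader values it differently from the pivots.

**Lemma 3.** *Consider a visit to meter $(v_g,k)$ directly after $h(g)$, and let $\sigma=\xi(g^-)+\xi(g)$ and $d=d_k(g)$. Some choice of the brokers' savings, depending only on the state, satisfies their conditions in Lemma 1. Under every choice satisfying those conditions:*

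1. *the price is $\Phi(\sigma,d)$ at $\mathsf{in}$, $\mu+d$ at every early shock, and $\mu-d$ at every late shock;*
2. *at $\mathsf{in}$, every pivot and every gate other than the reader has $\lambda_i=\kappa/\Phi(\sigma,d)$;*
3. *for the reader, $\lambda_i-\kappa/\Phi(\sigma,d)$ has the sign of $d$.*

*Proof of Theorem 1.* By Lemmas 2 and 3, it suffices to consider obedient profiles in which the brokers optimize, and to examine the young cohort's conditions at each $h(g)$.

A dollar spent there is worth $1/(A-\xi(g))$ to the pivot and to each unfrozen gate. A dollar saved is worth, to the pivot,
$$\frac1{H_g(\xi)}:=\frac{\gamma\kappa}2\operatorname*{avg}_k\frac1{\Phi(\xi(g^-)+\xi(g),d_k(g))}+\frac{\gamma^3\kappa}4\operatorname*{avg}_{v',k}\frac1{\Phi(\xi(g)+\xi(gv'),d_k(gv'))}+\frac{\gamma^3}4\,\frac1{A+\xi(g)},$$
where $v'$ ranges over the successors of $v_g$. By (3), $H_g$ is a weighted harmonic mean of prices. To unfrozen gate $k$, a saved dollar is worth $1/H_g(\xi)$ plus a term with the sign of $\ell_k(g)$ if $k$ is ordinary, or of $\ell_k(gv')$ if $k$ is anticipating.

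*The pivot is indifferent in every CE.* If she saves everything, then $\xi(g)\ge2N$, so every first argument of $\Phi$ above is nonnegative. By (4), $H_g\ge A-1/6>A-\xi(g)$, and she strictly prefers to spend. If she saves nothing, then $\xi(g)\le-N$, so every such argument is at most $2N$. Then $H_g\le A+2N/3<A-\xi(g)$, and she strictly prefers to save. She therefore does some of each, which gives
$$\xi=\mathcal C\xi,\qquad\text{where }(\mathcal C\xi)(g):=A-H_g(\xi).\tag{5}$$
Given (5), the gates' optimality conditions say exactly that $\boldsymbol y$ is a solution.

*The operator $\mathcal C$ is a contraction.* Fix any numbers $d_k(g)$ with $|d_k(g)|\le\bar d\le1/2$, and consider the ball $\|\xi\|\le3N$. All prices appearing in $H_g$ lie in $[A-3N,A+3N]$. For such a price $p$, with weight $w$, we have $\partial H_g/\partial p=w(H_g/p)^2$. Also,
$$\frac{\partial\Phi}{\partial\sigma}=\frac{1+d^2/\mu^2}{3+d^2/\mu^2}.$$
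As $A\to\infty$, we have $H_g/p\to1$ and $\partial\Phi/\partial\sigma\to1/3$ uniformly. The resulting Lipschitz bound for $\mathcal C$ tends to $\frac23(1-\frac{\gamma^3}4)+\frac{\gamma^3}4\le\frac34$. We take $A$ large enough that it is at most $4/5$.

By (4), $\|\mathcal C0\|\le2\bar d^2/(3A)$. Hence $\mathcal C$ maps the ball into itself. By Banach's theorem it has a unique fixed point, which satisfies
$$\|\xi\|\le4\bar d^2/A\le1.\tag{6}$$

*Part 1.* We have shown that every CE yields a solution. Conversely, given a solution, let $\xi$ be the corresponding fixed point. Let the young gates save $\boldsymbol y(g)$ and the young pivot save $2N+\xi(g)-\sum_ky_k(g)$, which lies in $[0,4N]$. Let the brokers use the state-dependent choice of Lemma 3, and let everyone obey the schedule. All conditions at free shocks hold, so this is a CE.

*Part 2.* Apply this construction to a Markov solution. Away from $\mathsf{pay}$ shocks, savings depend only on the state. Suppose that $h(g)$ and $h(\tilde g)$ have the same state. Then $v_g=v_{\tilde g}$, $\boldsymbol y(g^-)=\boldsymbol y(\tilde g^-)$, and $\xi(g^-)=\xi(\tilde g^-)$. By the Markov property, $\boldsymbol y$ and the $d_k$ agree on the subtrees rooted at $g$ and $\tilde g$. The restrictions of $\xi$ to these subtrees are then fixed points of the same contraction, so they agree too. Hence savings at $h(g)$ and $h(\tilde g)$ coincide.

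*Part 3.* Since $\Phi$ is even in $d$ and the meters at a vertex have equal weights, $\mathcal C$ preserves the closed set of functions that depend only on length. Its fixed point lies in this set, so $\xi(g^-)=\xi(\tilde g^-)$. Thus $h(g)$ and $h(\tilde g)$ have the same state, and the gates save the same amounts at both. ∎

## 4 Undecidability of Recursive Market Equilibrium

We now program the market. A **machine** has a finite control, two binary stacks, and a register $\omega\in[0,1]$. The register displays the bit $a=0$ if $\omega<1/3$, and $a=1$ if $\omega>2/3$. The machine may consume this bit, which replaces $\omega$ by $3\omega-2a$. The machine is **stuck** if $\omega\in[1/3,2/3]$. A step leaves a halted configuration unchanged.

Two stacks simulate a tape, so these are Turing machines with an input stream. We encode the control state by indicator variables, and a stack $a_1a_2\cdots a_l$ by $\sum_j(2a_j+1)4^{-j}$.

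**Lemma 4 (after [19]).** *For each machine there is a finite circuit of clipped rational affine functions that maps the code of every configuration that is not stuck to the code of its successor.*

By (1), an ordinary variable $y_k$ with test $f-y_k$ must equal $\operatorname{clip}(f)$. We say that this test **assigns** that value. A single vertex of a network can therefore evaluate any such circuit.

**Theorem 2.** *For every rational $\gamma\in(0,1)$, there is a market in which the set of rational states admitting a recCE is $\Sigma^1_1$-complete. Hardness holds among states that admit a CE.*

*Proof.* **Membership.** A candidate recCE is a countable family of reals, and can be coded by an element of $\mathbb N^{\mathbb N}$. Feasibility, market clearing, and dependence on the state alone are arithmetical conditions on this code. So is optimality: by truncating and rounding down, it suffices to compare with plans that spend rational amounts at finitely many histories and save the rest.

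**The machine.** Given $m$ on a stack, the machine reads its stream as
$$1\,0^{n_1+1}\,1\,0^{n_2+1}\,1\cdots.\tag{7}$$
It halts if the first bit is $0$, if it reads $11$, or if a completed prefix $(n_1,\dots,n_j)$ lies outside the tree $\mathcal T_m$ of (F1). Call an initial register value **good** if the machine never halts or gets stuck.

A good value exists iff $\mathcal T_m$ has an infinite path. Indeed, a path gives a stream $(a_j)$ of the form (7). Since this stream is not eventually constant, $\omega=\sum_j2a_j3^{-j}$ is good. Conversely, the stream read from a good value starts with $1$ and avoids $11$. It has no tail $1000\cdots$, because the register would then equal $2/3$. It therefore has the form (7), and describes an infinite path.

**The network.** There are four vertices: the root $v_0$, a vertex $v_*$, and two vertices $u_0,u_1$. Both $v_0$ and $v_*$ have successors $u_0$ and $u_1$, and each $u_c$ has the single successor $v_*$. The only anticipating variables are $\mathrm{ask}_0$ and $\mathrm{ask}_1$, and $\mathrm{ask}_c$ is frozen everywhere except at $u_c$. No ordinary variable is frozen.

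- At $v_0$, copy the input configuration, except for $\omega$. Its test is $0$, so it is unconstrained.
- At $u_c$, copy the configuration. With $\mathrm{halt}$ the indicator of the halting state, assign
$$\mathrm{live}=\operatorname{clip}\big(\operatorname{clip}(1-3\omega)+\operatorname{clip}(3\omega-2)-\mathrm{halt}\big),\qquad\mathrm{mark}=c\cdot\mathrm{live}.$$
- At $v_*$, perform one machine step. In addition, the ordinary variable $\mathrm{reply}$ has test $1-\mathrm{ask}_0^--\mathrm{ask}_1^-$, and each $\mathrm{ask}_c$ has test $\mathrm{reply}-(1+c)/3$.

Ordinary variables that are unused at a vertex are assigned $0$. All remaining tests are $0$. The input is the initial configuration with $m$ on a stack, which gives a rational state $s_m$ computable from $m$.

On a step from $u_c$ to $v_*$, the conditions for a solution are
$$\mathrm{ask}_c\lhd\mathrm{reply}-\tfrac{1+c}3,\qquad\mathrm{reply}\lhd\tfrac12-\mathrm{ask}_c.$$
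If $\mathrm{ask}_c>1/2$, then $\mathrm{reply}=0$ and so $\mathrm{ask}_c=0$, a contradiction. The case $\mathrm{ask}_c<1/2$ is symmetric. Hence the conditions hold iff
$$\mathrm{ask}_c=\tfrac12,\qquad\mathrm{reply}=\tfrac{1+c}3.$$
There is thus exactly one solution for each initial $\omega$. In particular, $s_m$ admits a CE.

In each solution, all variables other than $\mathrm{mark}$ and $\mathrm{reply}$ depend only on the length of the walk. The tests of these two variables always evaluate to $0$. They enter no other tests except those of $\mathrm{ask}_0$ and $\mathrm{ask}_1$ at $v_*$, whose values are $(0,-1/3)$ or $(1/3,0)$ before scaling. Hence the multiset of absolute test values depends only on length.

**Correctness.** If $\omega$ is good, then $\mathrm{live}>0$ at every visit to $u_0$ or $u_1$. The variable $\mathrm{mark}$ then reveals $c$, so the solution is Markov. By Theorem 1(2), $s_m$ admits a recCE.

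If $\omega$ is not good, the simulation is exact up to the first halted or stuck configuration. Let $g$ be a walk ending at $v_0$ or $v_*$ at which this configuration appears. Then $\mathrm{live}=0$ at both $gu_0$ and $gu_1$, so $\boldsymbol y(gu_0)=\boldsymbol y(gu_1)$. But $\mathrm{reply}$ differs at $gu_0v_*$ and $gu_1v_*$. By Theorem 1(3), this solution arises from no recCE.

Since every recCE yields a solution, $s_m$ admits a recCE iff $\mathcal T_m$ has an infinite path. ∎

**Remark 1.** In particular, a recCE need not exist. The three variables $\mathrm{ask}_0$, $\mathrm{ask}_1$, and $\mathrm{reply}$ already give a counterexample. Under the price-taking reading, this contradicts the existence theorem in Section 4 of [2]. The argument there matches the game's first-order condition for savings with the buyer's, but the two conditions involve different value functions. Our result does not concern the theorems of [2] on Stackelberg games themselves.

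## 5 Uncomputability of Equilibrium Prices

One might hope to compute prices once existence is guaranteed, for instance by truncating the horizon. The next theorem rules this out. An anticipating variable can carry the outcome of an arbitrarily long computation back to the first period, undiminished by discounting.

**Theorem 3.** *For every rational $\gamma\in(0,1)$, there are a market, a constant $\varepsilon>0$, and a computable sequence of rational states $s_m$, each admitting a recCE, with the following property. No algorithm, given $m$, always outputs a number within $\varepsilon$ of the opening price of some CE from $s_m$.*

*The same holds, with error $1/3$, for the opening savings of a designated buyer whose budget is $1$.*

The algorithm may choose which equilibrium to approximate, and that equilibrium need not be recursive. We can also dispense with the input altogether.

**Theorem 4.** *For every rational $\gamma\in(0,1)$, there are a market and a rational state that admits a recCE, such that no CE from that state has a computable price function $h\mapsto p(h)$.*

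## 6 Conclusion

We showed that one-good linear stochastic Fisher markets simulate threshold networks exactly. As a result, existence of a recCE is $\Sigma^1_1$-complete and equilibrium prices are uncomputable. With one good, linear, Leontief, and degree-one Cobb–Douglas utilities coincide, so these results cover all three classes.

Our markets are finely tuned and have a large, though fixed, number of buyers. Our theorems concern exact equilibria and approximations to them, rather than profiles that satisfy the equilibrium conditions approximately. Future work could determine how few buyers suffice, and whether existence becomes decidable for generic data.

## A Omitted Proofs for Section 2

*Proof of Lemma 1.* Every feasible plan satisfies
$$\theta_i(z_h)x_i(h)+\gamma\beta_i(h)\,\mathbb E[\lambda_i(h')\mid h]\le\lambda_i(h)b_i(h),$$
with equality iff the stated conditions hold at $h$. Multiply by $\Pr(h)\gamma^{|h|}$ and sum over $h$. The sums converge absolutely, since $\lambda_i$ is bounded and budgets grow at most linearly.

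Substituting $b_i(h)=e_i(z_h)+\beta_i(h^-)$ cancels all savings terms. What remains is an upper bound on utility that does not depend on the plan. It is attained exactly by the plans satisfying the stated conditions, and such plans exist. ∎

*Proof of Lemma 2.* Consider a CE. The anchor's utility from $h$ onward is at most $1/(1-\gamma)$, while spending everything at $h$ would give him at least $\gamma(A-W)/p(h)$. Hence $p_*=\inf p$ is positive, and Lemma 1 applies.

If $p(h)<A-W$, the anchor saves at $h$, so $\theta_0(z_h)/p(h)\le\gamma/p_*$. Therefore
$$p_*\ge\min\Big\{A-W,\ p_*\min_z\theta_0(z)/\gamma\Big\}.$$
Since $\min_z\theta_0(z)>\gamma$, this forces $p_*\ge A-W$.

Under each label, $\Lambda_i=\max\{\theta_i,\gamma P\Lambda_i\}$. Monotonicity of the operator in (2) thus gives $\lambda_i(h)\le\Lambda_i(z_h)/(A-W)$. Take $A$ so large that $(A+2W)/(A-W)$ is less than $2$, and less than $\Lambda_i/(\gamma P\Lambda_i)$ at every spend shock of every buyer.

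If spend labels were obeyed before $h$, then $p(h)\le A+2W$. At a spend shock we then have
$$\frac{\theta_i}{p(h)}\ge\frac{\Lambda_i}{A+2W}>\frac{\gamma P\Lambda_i}{A-W}\ge\gamma\,\mathbb E[\lambda_i(h')\mid h].$$
By induction, all spend labels are obeyed and $p\le A+2W$ everywhere. Monotonicity now gives $\lambda_i(h)\ge\Lambda_i(z_h)/(A+2W)$. At a hold shock,
$$\frac{\theta_i}{p(h)}\le\frac{\Lambda_i}{2(A-W)}<\frac{\Lambda_i}{A+2W}\le\gamma\,\mathbb E[\lambda_i(h')\mid h],$$
so hold labels are obeyed as well.

Finally, any obedient profile has prices in $[A-W,A+2W]$. The last two displays use only these bounds, so they hold for every such profile. Lemma 1 completes the proof. ∎

## B Omitted Proofs for Section 3

*Proof of Lemma 3.* Let broker $T$ save $B+\nu_T$, where $|\nu_T|\le B$. Let $Y$ be the total money of the gates, and $Y_r$ that of the gates whose pattern contains $r$. The pivots spend $4N+\sigma-Y$ at $\mathsf{in}$, and each $r$ lies in $J/2$ of the brokers' patterns. The prices are therefore
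$$p^{\rm in}=A+\sigma-Y-\sum_T\nu_T,$$
$$p^{\rm e}_r=A+\frac{w_0}{2K}+Y_r+\sum_{T\ni r}\nu_T,\qquad p^{\rm l}_r=A-\frac{w_0}{2K}+Y-Y_r+\sum_{T\not\ni r}\nu_T.$$
A broker's pattern has size $K$, and that of a gate with coefficient $w$ has size $K+w$. Hence, for every $\boldsymbol\nu$,
$$p^{\rm in}+p^{\rm e}_r+p^{\rm l}_r=3A+\sigma,\qquad\operatorname*{avg}_r\,(p^{\rm e}_r-p^{\rm l}_r)=\frac{\ell_k(g)}K=2d.\tag{8}$$

By Lemma 2, a dollar saved at $\mathsf{in}$ by a buyer with pattern $T$ and share $\rho$ is worth
$$\Lambda^{\rm in}\Big(\rho\operatorname*{avg}_{r\in T}\frac1{p^{\rm e}_r}+(1-\rho)\operatorname*{avg}_{r\notin T}\frac1{p^{\rm l}_r}\Big).\tag{9}$$
Broker $T$'s gain from saving a dollar rather than spending it is thus $\partial\Psi/\partial\nu_T$, where
$$\Psi(\boldsymbol\nu)=\log p^{\rm in}+\frac1{2K}\sum_r\big(\log p^{\rm e}_r+\log p^{\rm l}_r\big).$$
Since $\Psi$ is concave, the brokers' conditions hold iff $\boldsymbol\nu$ maximizes it on $[-B,B]^J$. Moreover, $\Psi$ is strictly concave in the price vector, which is affine in $\boldsymbol\nu$. All maximizers therefore give the same prices, and it suffices to exhibit one.

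Put $q_r=\mu+d-A-w_0/(2K)-Y_r$. We have $|\mu-A|\le2N+1/12$ and $0\le Y_r\le2N$, so $|q_r|\le6N$. Hence $\boldsymbol\nu=Q\boldsymbol q$ is feasible, and it depends only on the state.

This choice gives $p^{\rm e}_r=\mu+d$ for all $r$. By the first identity in (8), $p^{\rm l}_r$ does not depend on $r$, and by the second it equals $\mu-d$. Then $p^{\rm in}=3A+\sigma-2\mu=\Phi(\sigma,d)$. Since $\Phi$ is the harmonic mean of $\mu\pm d$, every broker is indifferent, so $\boldsymbol\nu$ is a maximizer.

Pivots spend at $\mathsf{in}$, so their value of money there is $\kappa/\Phi$. By (9), a gate with share $1/2$ has the same value, whatever her pattern. The reader's value is
$$\frac\kappa\Phi+\frac\kappa4\Big(\frac1{\mu-d}-\frac1{\mu+d}\Big),$$
and the last term has the sign of $d$. ∎

## C Omitted Proofs for Section 4

*Proof of Lemma 4.* For a stack code $q$, the value $\operatorname{clip}(4q)$ indicates whether the stack is nonempty, and $\operatorname{clip}(4q-2)$ is its top bit. The register displays $\operatorname{clip}(3\omega-1)$.

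These bits and the control state determine one of finitely many cases. The indicator $\chi$ of a case is a conjunction of some number $j$ of literals, so it equals the clip of their sum minus $(j-1)$.

Within a case, each new coordinate is an affine function $f$ of the old configuration. Pushing $a$ gives $(q+2a+1)/4$, popping $a$ gives $4q-2a-1$, and consuming $a$ gives $3\omega-2a$. The new coordinate is therefore
$$\operatorname{clip}\Big(\sum_{\text{cases}}\operatorname{clip}\big(\operatorname{clip}(f)+\chi-1\big)\Big).\qquad∎$$

## D Omitted Proofs for Section 5

*Proof of Theorem 3.* Take a machine that, given $m$ in unary, halts in state $\mathrm{acc}$ if $m\in S_1$, halts in state $\mathrm{rej}$ if $m\in S_0$, and otherwise runs forever. Its register stays at $0$.

Use the graph $v_0\to v_1\rightleftarrows v_2$, with root $v_0$, and perform one machine step at each vertex. Add an anticipating variable $\mathrm{out}$, never frozen, with test $\mathrm{acc}-\mathrm{rej}+\mathrm{out}-\mathrm{out}^-$. Indexing walks by time, (1) gives
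$$\mathrm{out}_t=\operatorname{clip}(\mathrm{acc}_{t+1}-\mathrm{rej}_{t+1}+\mathrm{out}_{t+1}).$$
By backward induction from the halting time, every solution has $\mathrm{out}_0=c$ when $m\in S_c$.

Setting $\mathrm{out}=1$ if the current configuration leads to acceptance, and $\mathrm{out}=0$ otherwise, gives a Markov solution. So the state $s_m$ corresponding to input $m$ admits a recCE. The claim about savings follows from (F2).

For prices, include one more variable, $\mathrm{display}$, which is frozen everywhere. Scale the other tests to have integer coefficients, with absolute values summing to at most $M_0$ in each test. Give $\mathrm{display}$ the test $M\cdot\mathrm{out}$ at $v_0$ and the test $0$ elsewhere, where $M$ is a positive integer with $M^2\ge192NM_0^2$. This does not affect the preceding argument.

Put $\eta=M_0/(2K)$ and $D=M/(2K)$. In any CE, $d_{\rm display}(g_0)=D\cdot\mathrm{out}_0$, and every other $d_k(g)$ has absolute value at most $\eta$. The opening price is $A-\xi(g_0)$.

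If $m\in S_0$, then (6) gives $\xi(g_0)\le4\eta^2/A$.

Suppose that $m\in S_1$. Let $\mathcal C^0$ be the operator (5) with $d_{\rm display}(g_0)$ replaced by $0$, and let $\xi^0$ be its fixed point. By (6), $\|\xi^0\|\le4\eta^2/A$.

The operators $\mathcal C$ and $\mathcal C^0$ differ only at $g_0$. There, by (4), one price of weight $\gamma\kappa/(2N)\ge1/(2N)$ is lower under $\mathcal C$ by $2D^2/(3\mu)$. Since $A\ge20N$, we have $\mu\le4A/3$ and $(H_{g_0}/p)^2\ge1/2$ throughout. Hence
$$\Delta:=(\mathcal C\xi-\mathcal C^0\xi)(g_0)\ge\frac1{2N}\cdot\frac12\cdot\frac{D^2}{2A}=\frac{D^2}{8NA}.$$

Let $\delta=\xi-\xi^0$. For $g\ne g_0$ we have $|\delta(g)|\le\frac45\|\delta\|$, so $\|\delta\|=|\delta(g_0)|$. At $g_0$ we then have $|\delta(g_0)-\Delta|\le\frac45|\delta(g_0)|$. It follows that
$$\delta(g_0)\ge\frac59\Delta\ge\frac{D^2}{16NA}\ge\frac{12\eta^2}A,$$
and so $\xi(g_0)\ge8\eta^2/A$.

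Put $\varepsilon=\eta^2/A$. Every opening price is at least $A-4\varepsilon$ if $m\in S_0$, and at most $A-8\varepsilon$ if $m\in S_1$. Comparing an $\varepsilon$-approximation with $A-6\varepsilon$ would separate $S_0$ from $S_1$, contradicting (F2). ∎

*Proof of Theorem 4.* Modify the preceding network by replacing $v_0$ with two counting vertices $u_0\rightleftarrows u_1$. Take $u_0$ as the root, and add the edges $u_0\to v_1$ and $u_1\to v_2$. The graph remains two-colorable.

At a counting vertex, freeze $\mathrm{out}$, push a $1$ onto the input stack, and copy the rest of the configuration. Give $\mathrm{display}$ the test $\mathrm{out}$ at every vertex. The input is the initial configuration with empty stacks. The same choice of $\mathrm{out}$ at $v_1$ and $v_2$ gives a Markov solution, so a recCE exists.

For $m\ge1$, let $g_m$ be the walk through $m$ counting vertices followed by one non-counting vertex. In every CE, $\mathrm{out}(g_m)=c$ whenever $m\in S_c$. By Lemma 3, the early price minus the late price in the $\mathrm{display}$ meter after $h(g_m)$ is a fixed positive rational multiple of $\mathrm{out}(g_m)$. A computable price function would therefore separate $S_0$ from $S_1$, contradicting (F2). ∎
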